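\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ntr}{\underline{\mathrm{tr}}}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem*{lemma}{Lemma}

\begin{document}

\begin{center}
{\Large\textbf{Spectra of Sub-blocks of Structured Random Matrices\\[3pt] from Self-Avoiding Paths}}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
{\bfseries\boldmath
The entanglement of noisy free fermions is governed by the spectra of sub-blocks of a random matrix. Bernard and Hruza found a variational principle for these spectra, valid when expectations of loops of matrix elements scale and factorize suitably at large matrix size. Its known proofs expand the moments over non-crossing partitions and then resum the expansion. We give a short proof that needs neither step. The resolvent is a sum over self-avoiding paths, up to a remainder whose mean diagonal vanishes by factorization. Since such a path cannot return to its origin, the diagonal can be read off at once. We obtain the principle to all orders in the inverse spectral parameter $1/z$ from scaling and factorization alone, and for all large $z$ if the local free cumulants grow at most exponentially. As an illustration we recover the spectrum of the open quantum symmetric simple exclusion process (QSSEP), taking its loop statistics as given.
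}

\vspace{10pt}
\noindent\rule{\textwidth}{1pt}
\tableofcontents
\noindent\rule{\textwidth}{1pt}

\section{Introduction}

A Gaussian state of fermions that conserves particle number is described by its matrix of coherences $G_{ij}=\langle c_i^\dagger c_j\rangle$. The entropy of a region $I$ is
\[
-\tr\big[G_I\log G_I+(1-G_I)\log(1-G_I)\big],
\]
where $G_I$ is the sub-block with indices in $I$ \cite{Peschel}. If the dynamics is noisy, $G$ is random, and computing entropies or mutual informations becomes a problem of random matrix theory. The ensembles that arise remember the geometry of the system, so they are not invariant under rotations or even permutations.

Systems that carry a current are a case in point. Gullans and Huse found that their mutual information can be extensive \cite{GH}. For the open QSSEP \cite{BJ}, Bernard and Hruza computed it exactly \cite{BH}. The main result of their paper is a general variational principle. It gives the spectrum of any sub-block of $G$ in terms of the expectations of the loops $G_{i_1i_2}\cdots G_{i_ni_1}$ with distinct indices, called local free cumulants, provided that these scale as $N^{1-n}$ with the matrix size $N$ and that products of loops factorize.

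The proofs of this principle that we know have two stages. The first writes the moments of $G$ as sums over non-crossing partitions and their Kreweras complements \cite{HB}. The second resums this expansion. It is done in \cite{BH} through a bijection with planar bipartite trees, and in \cite{BH2} also through Kreweras duality and through operator-valued free probability. In the last approach the stationarity equations become the $R$-transform relation of Voiculescu and Speicher \cite{Voiculescu,Speicher} over the diagonal matrices, a setting used by Shlyakhtenko for Gaussian band matrices \cite{Shlyakhtenko}.

Here we replace both stages by one matrix identity and one estimate. When a step is added to a self-avoiding path, either the path stays self-avoiding or it closes a simple loop. The stationarity equations say exactly that the mean of this loop is cancelled by a diagonal counterterm. Only self-avoiding paths are left, and the only one that contributes to a diagonal entry is the path of length zero. The proof uses no partitions, trees or results of free probability, and it takes no lemma from the papers above.

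The theorem is due to Bernard and Hruza, and the tools have a history too. Expansions of resolvents in self-avoiding paths go back to Feenberg \cite{Feenberg}. Adding a step and correcting for the intersection it creates is how the lace expansion begins \cite{BS}. Closest to our argument is the relation between non-backtracking paths and Chebyshev polynomials for Wigner and band matrices \cite{Sodin,EK}, in which only loops of length two are subtracted. For position-independent cumulants, subtracting loops of all lengths produces the generating function of the free Appell polynomials \cite{Anshelevich}. Sums over simple cycles and paths also appear in recent diagrammatic work on invariant ensembles \cite{GJKP,Denoising}. Our contribution is the observation that this subtraction proves the variational principle directly from its hypotheses.

\section{Results on the spectrum of QSSEP}

We first describe the application that motivates the principle. The open QSSEP is a chain of $N$ fermionic sites with white-noise hopping amplitudes, placed between two reservoirs whose densities we set to $0$ and $1$. As in \cite{BH}, we take from \cite{BJ,HB,Biane} the following input, which we do not rederive. In the steady state, $G$ obeys the conditions of Section~\ref{sec:method}, and its local free cumulants $g_n$ are fixed by
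\begin{equation}\label{eq:qssep}
\sum_{\pi\in NC(n)}\ \prod_{B\in\pi}g_{|B|}\big((x_k)_{k\in B}\big)=\min(x_1,\dots,x_n).
\end{equation}
Here $x=i/N\in[0,1]$, and $NC(n)$ is the set of non-crossing partitions of $\{1,\dots,n\}$.

\begin{corollary}[\cite{BH}]
Let $G$ be a Hermitian ensemble that satisfies conditions (ii) and (iii) below and Eq.~\eqref{eq:qssep}. For $0<c<1$, the mean eigenvalue distribution of $G_{[c,1]}$ converges weakly to
\begin{equation}\label{eq:density}
d\sigma_{[c,1]}(\lambda)=\frac{d\lambda}{\pi\lambda(1-\lambda)}\,
\frac{\theta}{\theta^2+\big(\theta\cot\theta+\frac{1-c}{c}\big)^2},
\qquad \frac{c}{c+(1-c)e^{1/c}}<\lambda<1,
\end{equation}
where $\theta\in(0,\pi)$ is determined by
\begin{equation}\label{eq:theta}
\frac{\theta}{\sin\theta}\,e^{1-\theta\cot\theta}=\xi,
\qquad \xi:=e^{1/c}\,\frac{1-c}{c}\,\frac{\lambda}{1-\lambda}.
\end{equation}
For the whole matrix, the limiting density is $\big[\lambda(1-\lambda)\big(\pi^2+\log^2\frac{1-\lambda}{\lambda}\big)\big]^{-1}$ on $(0,1)$.
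\end{corollary}

The parametrization of \cite{BH} is recovered by setting $\log r=\theta\cot\theta-1$. Appendix~\ref{app:qssep} deduces the corollary from the general theorem, which we now state.

\section{Mathematical method}\label{sec:method}

A \emph{path} is a sequence of sites $p=(i_0,\dots,i_n)$ in $\{1,\dots,N\}$. Its length is $|p|=n\ge0$, and $v(p)$ denotes the number of distinct sites it visits. For a matrix $M$ we write
\[
M_p:=M_{i_0i_1}M_{i_1i_2}\cdots M_{i_{n-1}i_n},
\]
with $M_p=1$ if $n=0$. The path is \emph{self-avoiding} if $i_0,\dots,i_n$ are distinct, and it is a \emph{loop} if $i_n=i_0$. A loop is \emph{simple} if $n\ge1$ and $i_1,\dots,i_n$ are distinct. We write $pq$ for $p$ followed by $q$.

Let $G$ be a sequence of $N\times N$ random matrices whose entries have moments of all orders. These are the three conditions of \cite{BH}, with the limits and errors made explicit. All estimates are uniform in the sites, for loops of given lengths.
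\begin{enumerate}
\item[(i)] \emph{Local $U(1)$ invariance.} Conjugation by a diagonal unitary matrix preserves the law of $G$.
\item[(ii)] \emph{Scaling.} With $i_k=\lceil Nx_k\rceil$, put
\[
g_n^N(x_1,\dots,x_n):=N^{n-1}\,\E[G_{i_1i_2}\cdots G_{i_ni_1}]
\]
if the $i_k$ are distinct, and $g_n^N:=0$ otherwise. For each $n$, these functions are bounded uniformly in $N$ and converge almost everywhere on $[0,1]^n$. The limit $g_n$ is the $n$-th \emph{local free cumulant}.
\item[(iii)] \emph{Factorization.} For loops $w,w'$ that start at the same site,
\[
\E[G_wG_{w'}]=\E[G_w]\,\E[G_{w'}]+o\big(N^{1-v(ww')}\big).
\]
\end{enumerate}
Condition (i) only serves to match conventions. Under (i), a product over a non-empty proper subset of the steps of a simple loop has mean zero. The expectation in (ii) then equals the connected one used to define $g_n$ in \cite{BH}.

In (iii), the product on the right is at most of order $N^{1-v(ww')}$, see Eq.~\eqref{eq:bound}. We thus read ``factorization at leading order'' as asking only that the error be smaller than this.\footnote{The two loops may share further sites, and the theorem fails if that case is left out. Take $G$ Hermitian with zero diagonal and independent entries above it, each a uniform phase with probability $1/N$ and zero otherwise. Then (i) and (ii) hold with the $g_n$ of the GUE, and loops with only one common site are independent. Yet the fourth moment tends to $3$ instead of $2$.} The later axioms of \cite{BH2,BH3}, which are phrased in terms of cumulants, also imply (iii). This is shown in Appendix~\ref{app:cumulants}.

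Let $h=\mathrm{diag}(h_1,\dots,h_N)$ be deterministic. Assume that the step functions $h^N(x):=h_{\lceil Nx\rceil}$ are uniformly bounded and converge almost everywhere to a function $h(x)$. With $G_h:=h^{1/2}Gh^{1/2}$ and $\ntr:=\tr/N$, we want to compute
\begin{equation}\label{eq:FR}
F[h](z):=\lim_{N\to\infty}\E\,\ntr\log(z-G_h),\qquad
R[h](z):=\lim_{N\to\infty}\E\,\ntr\,(z-G_h)^{-1}.
\end{equation}
As in the proof of \cite{BH}, these are power series in $1/z$, apart from the term $\log z$ in $F$, and limits are taken coefficient by coefficient. The ensemble enters through
\begin{align*}
F_0[a]&:=\sum_{n\ge1}\frac1n\int g_n(x_1,\dots,x_n)\prod_{k=1}^na(x_k)\,dx_k,\\
R_0[a](x)&:=\sum_{n\ge1}\int g_n(x,x_2,\dots,x_n)\prod_{k=2}^na(x_k)\,dx_k .
\end{align*}
Since $g_n$ is invariant under cyclic permutations, $R_0[a](x)=\delta F_0[a]/\delta a(x)$.

\begin{theorem}[Variational principle \cite{BH}]
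Assume (ii) and (iii), and let $h$ be as above. The stationarity equations of the functional
\begin{equation}\label{eq:action}
\Phi_z[a,b]:=\int_0^1\big[\log(z-h(x)b(x))+a(x)b(x)\big]\,dx-F_0[a],
\end{equation}
namely
\begin{equation}\label{eq:ab}
a_z(x)=\frac{h(x)}{z-h(x)b_z(x)},\qquad b_z(x)=R_0[a_z](x),
\end{equation}
have a unique solution in power series in $1/z$ with coefficients in $L^\infty[0,1]$. The limits in Eq.~\eqref{eq:FR} exist, and
\begin{equation}\label{eq:result}
F[h](z)=\Phi_z[a_z,b_z],\qquad R[h](z)=\int_0^1\frac{dx}{z-h(x)b_z(x)} .
\end{equation}
If $\|g_n\|_\infty\le\gamma^n$ for some $\gamma>0$ and all $n$, these series converge for $|z|>4\gamma\|h\|_\infty$. If in addition $G$ is Hermitian and $h_i\ge0$, the mean eigenvalue distribution of $G_h$ converges weakly to the compactly supported measure with Stieltjes transform $R[h]$.
\end{theorem}

When $h$ is the indicator function of a finite union of intervals $I$ of total length $\ell_I$, this measure is $(1-\ell_I)\delta_0+\ell_I\sigma_I$, where $\sigma_I$ is the limiting spectrum of $G_I$. The principle is written with a minimum in \cite{BH}, but what is derived and used there is the stationary value. Already for $G=0$ the functional is affine in $a$ and has no minimum.

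\section{Proof}\label{sec:proof}

Until the last paragraph of the proof, bounds and limits refer to each coefficient in $1/z$ separately.

\paragraph{The equations at finite $N$.}
Eqs.~\eqref{eq:ab} force $a_z=O(1/z)$. After eliminating $b_z$ they read
\begin{equation}\label{eq:recursion}
a_z=z^{-1}h\,\big(1+a_zR_0[a_z]\big).
\end{equation}
This gives each coefficient of $a_z$ in terms of the preceding ones, $h$ and finitely many $g_n$, by sums, products and integrals. So there is exactly one solution.

Run the same recursion with $g_n^N$ and $h^N$. The result is a pair of step functions, whose values $a_j,b_j$ we arrange in deterministic diagonal matrices $a,b$. By induction on the order and dominated convergence, these step functions are uniformly bounded and tend to $a_z,b_z$ almost everywhere. The $n-1$ integrals in $R_0$ are now sums with weight $N^{1-n}$, which cancels the prefactor in $g_n^N$. With $K:=aG$, we therefore have exactly
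\begin{equation}\label{eq:finiteN}
a_j=\frac{h_j}{z-h_jb_j},\qquad a_jb_j=\sum_{C:\,j\to j}\E[K_C].
\end{equation}
Here and below, $C$ runs over simple loops, $p$ over self-avoiding paths and $q$ over all paths.

\paragraph{An exact identity.}
Define two matrices by
\[
S_{ij}:=\sum_{p:\,i\to j}K_p,\qquad
L_{ij}:=\sum_{p:\,i\to j}\ \sum_{C:\,j\to j}\chi(p,C)\,K_pK_C,
\]
where $\chi(p,C)=1$ if $j$ is the only site common to $p$ and $C$, and $\chi(p,C)=0$ otherwise. A self-avoiding path from $i$ to $i$ has length zero, so $S_{ii}=1$.

Add a step $i_n\to j$ to a self-avoiding path $(i_0,\dots,i_n)$. If $j$ is a new site, we get a self-avoiding path of positive length. Otherwise $j=i_k$ for a unique $k$, and we get $p=(i_0,\dots,i_k)$ followed by the simple loop $C=(i_k,\dots,i_n,i_k)$, with $\chi(p,C)=1$. Each object of either kind arises exactly once. Hence $SK=(S-1)+L$, that is,
\[
S\,(1-K+ab)=1-(L-Sab).
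\]
The first of Eqs.~\eqref{eq:finiteN} gives $1-K+ab=(z-hb)^{-1}(z-hG)$. Multiplying on the right by $(z-hG)^{-1}$, we find
\begin{equation}\label{eq:identity}
\boxed{\ (z-hG)^{-1}=S\,(z-hb)^{-1}+\Delta,\qquad \Delta:=(L-Sab)(z-hG)^{-1}.\ }
\end{equation}

\paragraph{The remainder.}
We claim that $\E[\Delta_{ii}]\to0$ uniformly in $i$. First, every loop $w$ satisfies
\begin{equation}\label{eq:bound}
\E[G_w]=O\big(N^{1-v(w)}\big).
\end{equation}
This is trivial for length zero, and for simple loops it is part of (ii). Any other loop, started at a repeated site, is a concatenation $w'w''$ of two shorter loops with $v(w')+v(w'')\ge v(w)+1$. So Eq.~\eqref{eq:bound} follows from (iii) by induction on the length.

Now insert into $\Delta_{ii}$ the second of Eqs.~\eqref{eq:finiteN} and the geometric series $[(z-hG)^{-1}]_{ji}=\sum_{q:\,j\to i}z^{-1-|q|}(hG)_q$. This gives
\begin{equation}\label{eq:remainder}
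\E[\Delta_{ii}]=\sum_j\ \sum_{p:\,i\to j}\ \sum_{C:\,j\to j}\ \sum_{q:\,j\to i}
\omega\,\Big(\chi(p,C)\,\E[G_CG_{qp}]-\E[G_C]\,\E[G_{qp}]\Big).
\end{equation}
The deterministic weight $\omega$ is $z^{-1}$ times a factor $a_k$ for each step of $p$ and $C$ and a factor $h_k/z$ for each step of $q$, where $k$ is the site the step leaves. Each step carries at least one power of $1/z$. At a given order, the lengths of $p,C,q$ are therefore bounded, and so is the coefficient of $\omega$.

Both $C$ and $qp$ are loops starting at $j$. Let $v$ be the number of sites they visit together.
\begin{itemize}
\item If $\chi=1$, the bracket in Eq.~\eqref{eq:remainder} is $o(N^{1-v})$ by (iii).
\item If $\chi=0$, the two loops share at least two sites. Then $v(C)+v(qp)\ge v+2$, and the bracket is $O(N^{-v})$ by Eq.~\eqref{eq:bound}.
\end{itemize}
One of the sites is $i$, so there are $O(N^{v-1})$ terms for each of the finitely many values of $v$. This proves the claim.

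Since $S_{ii}=1$, Eq.~\eqref{eq:identity} now gives, uniformly in $i$,
\[
\E\big[(z-hG)^{-1}\big]_{ii}=\frac{1}{z-h_ib_i}+o(1).
\]
Average over $i$, use $\tr\,(hG)^n=\tr\,G_h^n$ and let $N\to\infty$. This shows that the limits in Eq.~\eqref{eq:FR} exist and proves the formula for $R[h]$.

\paragraph{The value of the functional.}
By stationarity, only the explicit dependence of $\Phi_z$ on $z$ contributes to its derivative:
\[
\frac{d}{dz}\Phi_z[a_z,b_z]=\int_0^1\frac{dx}{z-h(x)b_z(x)}=R[h](z)=\frac{d}{dz}F[h](z).
\]
Both $\Phi_z[a_z,b_z]$ and $F[h](z)$ are $\log z+O(1/z)$, so they are equal. This proves Eq.~\eqref{eq:result}.

\paragraph{Convergence.}
Suppose that $\|g_n\|_\infty\le\gamma^n$, and put $t=\|h\|_\infty/|z|$. By Eq.~\eqref{eq:recursion}, $a_z$ is dominated term by term by the series $\alpha(t)$ solving $\alpha=t/(1-\gamma\alpha)$, namely $2\gamma\alpha=1-\sqrt{1-4\gamma t}$. For $4\gamma t<1$ this converges, with $\gamma\alpha<1/2$. Then $b_z$ is dominated by $\gamma/(1-\gamma\alpha)<2\gamma$, and $hb_z/z$ by $2\gamma t<1/2$. All series in Eq.~\eqref{eq:result} thus converge absolutely. In particular the limiting moments of $G_h$ grow at most exponentially, and for Hermitian $G_h$ the method of moments gives the last assertion. \qed

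\section{Conclusion}

The variational principle follows from Eq.~\eqref{eq:identity}, which holds for every $N$ and every realization of $G$. Each stationarity equation has one task in the proof. The first turns $z-hG$ into $1-K+ab$, up to a diagonal factor. The second makes $ab$ the mean weight of the loop that a path closes when it first meets itself. Factorization then cancels that loop, whatever the path does afterwards. This is why we never have to classify the index patterns that contribute to a moment.

Like the original result, ours concerns the mean spectrum, and the remainder is controlled only order by order in $1/z$. It would be interesting to know whether stronger factorization assumptions allow one to estimate $\Delta$ near the spectrum, or to compute its fluctuations and hence those of the entropies.

\appendix

\section{Factorization from the scaling of cumulants}\label{app:cumulants}

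This appendix is not used in the proof of the theorem. It shows that the theorem also covers the ensembles defined by the four axioms of \cite{BH3}, which refine those of \cite{BH2}.

Regard an entry $G_{ij}$ as an edge $i\to j$. Under (i), a joint cumulant of entries vanishes unless its edges are \emph{balanced}, meaning that each site is entered as often as it is left. A balanced family of $n$ edges forms $r\ge1$ loops with no sites in common, and the axioms bound its cumulant by $O(N^{2-r-n})$. A weaker bound is enough.

\begin{lemma}
Assume (i), and assume that every joint cumulant of $n$ entries of $G$ is $O(N^{1-n})$, uniformly in the indices. Then (iii) holds, with error $O(N^{-v(ww')})$.
\end{lemma}

\begin{proof}
The steps of $ww'$ form a connected directed multigraph with $n$ edges and $v$ vertices. Its space of flows, that is, of functions on the edges that are conserved at each vertex, has dimension $n-v+1$.

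By the moment-cumulant formula, $\E[G_wG_{w'}]-\E[G_w]\E[G_{w'}]$ is a sum of products of cumulants, over the partitions $\pi$ of the edges in which some block meets both $w$ and $w'$. In a non-zero term all blocks are balanced, so their indicator functions are $|\pi|$ linearly independent flows. The indicator function of $w$ is also a flow. It is not constant on every block, so it lies outside their span. Hence $|\pi|+1\le n-v+1$, and the term is $O(N^{|\pi|-n})=O(N^{-v})$.
\end{proof}

\section{Derivation of the spectrum of QSSEP}\label{app:qssep}

We prove the corollary by a streamlined form of the computation in the appendices of \cite{BH}. Let $h$ be the indicator function of $[c,1]$, with $0\le c<1$, and put $\bar c=c/(1-c)$. The cardinality and the M\"obius function of $NC(n)$ are both bounded by $4^n$ in absolute value \cite{NS}. Inverting Eq.~\eqref{eq:qssep} therefore gives $|g_n|\le16^n$, and all parts of the theorem apply.

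\paragraph{The equation for $b_z$.}
Take $z$ real and large, so that $a_z$ is real and small. Put $A(y)=\int_y^1a_z(x)\,dx$ and $\Gamma(s)=\int_0^1dy/(s-A(y))$. We have
\[
\int\min(x,x_1,\dots,x_k)\prod_{l=1}^ka_z(x_l)\,dx_l=\int_0^xA(y)^k\,dy .
\]
Insert Eq.~\eqref{eq:qssep} on the left and sum over $k\ge0$ with weight $s^{-k-1}$. All sums converge absolutely for $s$ near $1$. If the block containing $x$ has $n$ elements, each of them is followed by a gap that carries an arbitrary non-crossing partition. An element together with its gap gives a factor $\Gamma(s)$, so
\[
\Gamma(s)\,R_0[\Gamma(s)a_z](x)=\int_0^x\frac{dy}{s-A(y)} .
\]
By the intermediate value theorem, $\Gamma(s)=1$ for some $s$ with $|s-1|\le\|a_z\|_\infty$. For this $s$ the left side is $b_z(x)$. Thus $b_z$ is $C^1$ with $b_z'>0$, and
\[
b_z(0)=0,\qquad b_z(1)=1,\qquad (1/b_z')'=a_z=\frac{h}{z-hb_z}\quad\text{a.e.}
\]

\paragraph{The Stieltjes transform.}
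On $[0,c]$ the function $b_z$ is linear, so $b_z(c)=c\,b_z'(c)$. On $[c,1]$ the ratio $(z-b_z)/b_z'$ has derivative zero, so $z-b_z(x)=(z-1)e^{u(1-x)/(1-c)}$ for some $u=u(z)>0$. Since $0\le b_z\le1$, we have $u\to0$ as $z\to\infty$. The condition at $x=c$ becomes
\begin{equation}\label{eq:u}
(1+\bar c\,u)\,e^u=\frac{z}{z-1},
\end{equation}
and Eq.~\eqref{eq:result} gives
\begin{equation}\label{eq:stieltjes}
\int\frac{d\sigma_{[c,1]}(\lambda)}{z-\lambda}
=\frac{1}{1-c}\int_c^1\frac{dx}{z-b_z(x)}
=\frac{1-e^{-u}}{(z-1)u}
=\frac{1}{z(z-1)u}-\frac{\bar c}{z}.
\end{equation}

\paragraph{The density.}
For $c>0$, the solution of Eq.~\eqref{eq:u} is
\[
u=W\Big(\frac{e^{1/\bar c}}{\bar c}\,\frac{z}{z-1}\Big)-\frac1{\bar c},
\]
where $W$ is the principal branch of the inverse of $y\mapsto ye^y$. This branch is analytic outside $(-\infty,-1/e]$ and real on $[-1/e,\infty)$. For $\xi>1$, its value just below the point $-\xi/e$ is $-\theta\cot\theta-i\theta$, with $\theta\in(0,\pi)$ given by the first relation in Eq.~\eqref{eq:theta} \cite{Lambert}.

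By Eq.~\eqref{eq:u}, $u$ does not vanish at finite $z$, so Eq.~\eqref{eq:stieltjes} continues analytically to the upper half-plane. At $z=\lambda+i0$ the argument of $W$ is $-\xi/e-i0$, with $\xi=\xi(\lambda)$ as in Eq.~\eqref{eq:theta}. The condition $\xi>1$ defines the interval in Eq.~\eqref{eq:density}. Away from $\lambda=0,1$ the boundary values are continuous, and Stieltjes inversion gives the density
\[
\frac{\mathrm{Im}(1/u)}{\pi\lambda(1-\lambda)},
\]
which is Eq.~\eqref{eq:density}. There are no atoms at $0$ or $1$, because $u\to-1/\bar c$ as $z\to0$ and $|u|\to\infty$ as $z\to1$.

For $c=0$ we have $u=\log\frac{z}{z-1}$. Its boundary value on $(0,1)$ is $\log\frac{\lambda}{1-\lambda}-i\pi$, and it diverges at both ends. The same inversion gives the density of the whole matrix. \qed

\end{document}
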